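\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sS}{\mathbb{S}}
\newcommand{\rkhs}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\sob}{\mathcal{W}}
\newcommand{\train}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{Consistency of Ridgeless Kernel Regressions for Economic Dynamics
by Nested Compact Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the consistency theorem of Ebrahimi Kahou,
Perla, and Pleiss for ridgeless kernel solutions of differential-algebraic
equations. Each new training point shrinks the set of feasible paths. Below any
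fixed norm these sets are weakly compact, and only exact solutions belong to all
of them. Cantor's intersection theorem therefore shows, in one step, that a
minimum norm solution exists and that the fitted norms converge to its norm. It
also shows that the fitted paths approach the set of minimum norm solutions, so
the equations hold uniformly in the limit. The proof needs no Rademacher
complexity or concentration inequality. It also avoids the equicontinuity, fill
distance, and subsequence arguments of the kernel collocation literature.
\end{abstract}

\section{Introduction}

This paper simplifies the proof that ridgeless kernel regression is consistent
for models of economic dynamics. The method is due to \citet{EPP}, hereafter
EPP. It imposes a differential-algebraic equation (DAE) at $N$ random times and
selects, among the paths that comply, one whose derivative has least norm in a
Reproducing Kernel Hilbert Space (RKHS). The initial co-state is left free, so
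the DAE typically has a continuum of solutions. EPP's main theorem, their
Theorem~3, says that one of these solutions has least norm, that the fitted
paths satisfy the DAE in the limit, and that their norms converge almost surely
to the least norm.

Our argument follows the feasible sets instead of the fitted paths. These sets
decrease to the solution set as the sample grows, and all three assertions
follow from that fact by compactness.

{\it Related Work.~}
EPP's proof has six lemmas. Three establish regularity, closedness, and
existence of a minimizer. Three more bound Rademacher complexities, after which
a uniform law of large numbers controls the residual.

Compactness arguments are known for the closely related problem of kernel
collocation. \citet[Theorem~1.2]{CHOS} use a compact Sobolev embedding and
obtain convergence in a weaker norm. \citet[Theorem~1]{LD} obtain strong
convergence for a growing list of weakly continuous constraints by extracting
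weakly convergent subsequences. Both theorems assume a unique solution.

The closest work, and the simplest argument we know that allows many solutions,
is \citet{BEH}. It is written for a scalar unknown and a full RKHS norm, but can
be adapted to the present setting. It has five parts. Discrete minimizers exist
by a Gram matrix reduction (their Proposition~3.2). A minimum norm solution
exists (Lemma~A.1). The residuals are equicontinuous (Lemma~A.2), and so vanish
with the fill distance (Theorem~4.3). Finally, a subsequence argument turns
vanishing residuals into convergence to the set of minimum norm solutions
(Proposition~4.1). Conclusion~(ii) of our theorem is the analogue of their
result, and we do not claim it as new.

From \citet{LD} and \citet{BEH} we keep the observation that pointwise
constraints are weakly closed. Convergence of minima along a monotone family is
a classical principle \citep[Chapters~5 and~7]{DM}, and \citet{VR} use nested
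closed \emph{convex} constraint sets to analyze a meshfree method. Our feasible
sets need not be convex. What we add is the observation that this principle
alone carries EPP's whole theorem.

{\it Contributions.~}
The proof is simpler in three ways.
\begin{itemize}
\item {\bf No estimate between training points:} EPP and \citet{BEH} first show
that the residual is small away from the data. Here that fact is a consequence
of convergence. The only probabilistic input is that an i.i.d.\ uniform sequence
is almost surely dense.
\item {\bf No separate existence proof:} one chain of inequalities,
\eqref{eq:chain}, produces the minimum norm solution and identifies the limit of
the norms.
\item {\bf One tool:} Cantor's theorem also supplies the discrete minimizers and
their strong convergence. No Gram matrix, linear independence condition, or
subsequence appears.
\end{itemize}

{\it Structure.~}
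Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:method} states the
estimator and the theorem. Section~\ref{sec:results} treats other readings of
the statement and is not used in the proof. Section~\ref{sec:conclusion}
concludes. The complete proof is in Appendices~\ref{app:kernel}
and~\ref{app:proof}.

\section{Setup}\label{sec:setup}

{\it Problem class.~}
Fix $0<T,K<\infty$, a discount rate $r>0$, and an initial state $x_0\in\R^M$. A
path $z=(x,\mu,y):[0,T]\to\R^d$, with $d=2M+P$, consists of states $x\in\R^M$,
co-states $\mu\in\R^M$, and jump variables $y\in\R^P$. The DAE is
\begin{equation}\label{eq:dae}
\dot x=F(z),\qquad \dot\mu=r\mu-\mu\odot G(z),\qquad 0=H(z),
\end{equation}
where $F,G:\R^d\to\R^M$, $H:\R^d\to\R^P$, and $\odot$ is the componentwise
product. Put $u=(x,\mu)$ and $\Phi(z)=(F(z),\,r\mu-\mu\odot G(z))$. Then
\eqref{eq:dae} says that the \emph{residual}
\[
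R_z(t):=\bigl(\dot u(t)-\Phi(z(t)),\ H(z(t))\bigr)
\]
vanishes. The conditions $x(0)=x_0$ and $\|\mu(0)\|_\infty,\|y(0)\|_\infty\le K$
read
\[
z(0)\in Q:=\{x_0\}\times[-K,K]^{M+P}.
\]
Let $\sS$ be the set of continuous paths $z$, with $u$ differentiable, such that
$z(0)\in Q$ and $R_z=0$ on $[0,T]$.

\subsection{Assumptions}

\begin{assumption}[Regularity]\label{ass}
The maps $F$ and $G$ are $C^1$, and $H$ is $C^2$. The set $\sS$ is nonempty, and
$\nabla_yH$ is nonsingular along each path in $\sS$.
\end{assumption}

This is EPP's Assumption~1 without its Lipschitz bounds. As in their proof, the
trajectories on which the Jacobian must be nonsingular include those in $\sS$.
EPP leave $\sS\neq\emptyset$ implicit; without it there is no solution to
select.

\subsection{Key Insight}

Suppose that, for every $N$, some path of squared norm at most $b$ satisfies the
first $N$ constraints. By compactness, a single such path satisfies all of them.
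Its residual is continuous and vanishes on a dense set, so it is an exact
solution. Thus the fitted norms cannot stay a fixed distance below the least
norm of a solution. They cannot exceed it either, because exact solutions are
always feasible.

\section{Method}\label{sec:method}

\subsection{Kernel Method}

{\it Function Norms.~}
Let $\rkhs$ be the RKHS on $[0,T]$ of the Mat\'ern-$1/2$ kernel
$k(s,t)=e^{-|s-t|/\ell}$, for any $\ell>0$. A constant factor in $k$ would only
rescale the objective below. Let $\X$ be the space of $C^1$ paths with
$\dot z\in\rkhs^d$, and set
\[
J(z):=\sum_{m=1}^M\|\dot x^{(m)}\|_\rkhs^2
     +\sum_{m=1}^M\|\dot\mu^{(m)}\|_\rkhs^2
     +\sum_{m=1}^P\|\dot y^{(m)}\|_\rkhs^2,
\qquad
\|z\|_\X^2:=|z(0)|^2+J(z),
\]
where $|\cdot|$ is the Euclidean norm. Functions in $\rkhs$ are continuous
(Lemma~\ref{lem:kernel}), so $z\mapsto(z(0),\dot z)$ identifies $\X$ with the
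Hilbert space $\R^d\times\rkhs^d$. Since $k(t,t)=1$, the reproducing property
gives $|\dot z(t)|^2\le J(z)$. Hence
\begin{equation}\label{eq:eval}
|z(t)|+|\dot z(t)|\le(2+T)\,\|z\|_\X\qquad\text{for all }t\in[0,T].
\end{equation}

{\it Ridgeless Kernel Regression.~}
Given training times $t_1,\dots,t_N$, the estimator $\hat z_N$ is any solution
of
\begin{equation}\label{eq:program}
\min_{z\in\sS_N}J(z),\qquad
\sS_N:=\{z\in\X:\ z(0)\in Q,\ R_z(t_1)=\dots=R_z(t_N)=0\}.
\end{equation}

This is the program that EPP's proof analyzes. Their displayed program omits the
$\dot y$ term and the bound $K$. Their proof uses both: the first to obtain
$J(\hat z_N)\le\inf_\sS J$, and the second to place the residual in the class
whose complexity it bounds. The $\dot y$ term does appear in the earlier version
of their paper \citep[equation~(7)]{EYPP}. Section~\ref{sec:necessary} shows
that the theorem is false if either is dropped. One may also leave the bound
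unimposed and assume that the minimizers obey it, since they then solve
\eqref{eq:program}.\footnote{As in EPP's proof, the minimization runs over the
whole function space. It still reduces to finitely many coefficients. Projecting
each component of $\dot z$ onto the span of the $2N$ functions $k(\cdot,t_i)$
and $\int_0^{t_i}k(\cdot,s)\,ds$, with $z(0)$ fixed, preserves the constraints
and does not increase $J$. EPP's computations keep only the first $N$ of these
functions. That restricted problem, for which exact solutions are generally
infeasible, is covered by neither their proof nor ours.}

\subsection{Consistency}

Write $B:=\inf_{z\in\sS}J(z)$ and $\sS^*:=\{z\in\sS:J(z)=B\}$.

\begin{theorem}[Consistency]\label{thm}
Under Assumption~\ref{ass}, we have $\sS\subset\X$, $B<\infty$, and
$\sS^*\neq\emptyset$. Let $t_1,t_2,\dots$ be i.i.d.\ uniform on $[0,T]$. Then
\eqref{eq:program} has a solution for every $N$. Almost surely, for every choice
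of solutions $\hat z_N$, as $N\to\infty$,
\begin{enumerate}
\item[(i)] $J(\hat z_N)\to B$;
\item[(ii)] $\inf_{w\in\sS^*}\|\hat z_N-w\|_\X\to0$;
\item[(iii)] $\max_{t\in[0,T]}|R_{\hat z_N}(t)|\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

EPP's theorem consists of the existence of a minimum norm solution with finite
norm, conclusion~(i), and an almost-everywhere form of~(iii). The proof also
shows that $\sS^*$ is closed. By~(ii), every limit point of the $\hat z_N$
therefore solves the DAE on all of $[0,T]$ and has least norm. If $\sS^*$ is a
single path, the whole sequence converges to it.

\section{Results for Variants of the Estimator}\label{sec:results}

\subsection{The Bound and the Jump Penalty Are Needed}\label{sec:necessary}

Take $M=P=1$, $F=\mu-K-1$, $G\equiv r$, and $H=y$. These affine maps satisfy
EPP's Assumption~1. Paths in $\sS$ have $y\equiv0$, constant $\mu\in[-K,K]$, and
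$\dot x=\mu-K-1$. Thus $B=\|1\|_\rkhs^2>0$.

If the bound on the initial values is dropped from \eqref{eq:program}, the
constant path $(x_0,K+1,0)$ becomes feasible. The minimum is then $0$ for every
$N$, and (i) fails.

If the $\dot y$ term is dropped, with or without the bound, we may add
$c_N\,t\prod_{i\le N}(t-t_i)$ to the $y$ component of a minimizer and obtain
another minimizer. A large enough $c_N$ makes $J\ge N$, and (i) fails again.

\subsection{Unpenalized Jump Variables}

The objective without the $\dot y$ term still gives a consistent estimator of
$u=(x,\mu)$. Suppose, as in EPP's setup, that $H(u,y)=0$ is equivalent to
$y=Y(u)$ for a locally Lipschitz map $Y$ on $\R^{2M}$. Almost surely no $t_i$ is
$0$, so for any $u$ there is a polynomial $y$ with $y(0)=0$ and
$y(t_i)=Y(u(t_i))$ for $i\le N$. The minimization over $u$ is therefore
\eqref{eq:program} for the system $\dot u=\Phi(u,Y(u))$, which has no jump
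variables.

This reduced system has solutions, namely the $u$ components of paths in $\sS$.
All of its solutions have Lipschitz derivatives, which lie in $\rkhs^{2M}$ by
Lemma~\ref{lem:kernel}. The three steps in Appendix~\ref{app:proof} use only
continuity of the primitives and $\emptyset\ne\sS\subset\X$. Hence (i)--(iii)
hold for the reduced system.

\subsection{Redrawn Samples}

Theorem~\ref{thm} also holds if the training sets $\train_N$ are not nested,
provided that
\[
h_N:=\sup_{n\ge N}\ \max_{t\in[0,T]}\operatorname{dist}(t,\train_n)\to0 .
\]
This is almost surely the case when each $\train_N$ consists of $N$ i.i.d.\
uniform points, however the samples depend on one another. Indeed, an interval
of length $a>0$ is missed with summable probability $(1-a/T)^N$, and the
Borel--Cantelli lemma applies to each interval with rational endpoints.

Consider the paths with $z(0)\in Q$ and $J(z)\le B$, which include every
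$\hat z_N$. They are uniformly bounded and $\sqrt B$-Lipschitz, and
\[
|\dot z(t)-\dot z(s)|^2\le B\,\|k(\cdot,t)-k(\cdot,s)\|_\rkhs^2
\le 2B|t-s|/\ell .
\]
Since $\Phi$ and $H$ are $C^1$, it follows that
$|R_z(t)-R_z(s)|\le L\sqrt{|t-s|}$ with one constant $L$ for all these paths.
Let $C_N$ consist of those with $|R_z(t)|\le L\sqrt{h_N}$ for every $t$. The
sets $C_N$ contain $\hat z_N$ and decrease to $\sS^*$, and they are weakly
compact as in Step~1 of Appendix~\ref{app:proof}. Step~3 then gives (ii) and
(iii) without change, and (ii) implies (i).

\section{Conclusion}\label{sec:conclusion}

Consistency of the ridgeless estimator rests on two facts: each training
constraint is weakly closed, and the constraints together characterize the
solutions of the DAE. Smoothness of the primitives serves only to give those
solutions finite norm. Like EPP's theorem, the result concerns a fixed horizon
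$T$. Whether the minimum norm path satisfies the transversality condition at
infinity is a separate question.

\appendix

\section{The Mat\'ern-$1/2$ RKHS as a Sobolev Space}\label{app:kernel}

Let $\sob^{1,2}$ denote the absolutely continuous functions on $[0,T]$ with
derivative in $L^2$. The next description of $\rkhs$ is classical
\citep{Parzen}. We verify it for completeness.

\begin{lemma}\label{lem:kernel}
The space $\rkhs$ is $\sob^{1,2}$ with the inner product
\[
\langle f,g\rangle=f(0)g(0)
+\frac{\ell}{2}\int_0^T\Bigl(\dot f+\frac f\ell\Bigr)
\Bigl(\dot g+\frac g\ell\Bigr)\,ds .
\]
\end{lemma}
\begin{proof}
The map $f\mapsto(f(0),\dot f+f/\ell)$ is a bijection from $\sob^{1,2}$ onto
$\R\times L^2$, so this inner product makes $\sob^{1,2}$ a Hilbert space. For
$g=k(\cdot,t)\in\sob^{1,2}$, the function $\dot g+g/\ell$ equals
$(2/\ell)e^{(s-t)/\ell}$ for $s<t$ and $0$ for $s>t$. Therefore
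\[
\langle f,k(\cdot,t)\rangle
=f(0)e^{-t/\ell}+\int_0^t\frac{d}{ds}\bigl(f(s)e^{(s-t)/\ell}\bigr)\,ds=f(t).
\]
Thus $k$ is the reproducing kernel of this space, and a kernel determines its
RKHS.
\end{proof}

\section{Proof of Theorem~\ref{thm}}\label{app:proof}

\begin{lemma}\label{lem:regular}
Under Assumption~\ref{ass}, $\sS\subset\X$. In particular, $B<\infty$.
\end{lemma}
\begin{proof}
Let $z=(u,y)\in\sS$. Since $\dot u=\Phi(z)$ is continuous, $u$ is $C^1$. Near
any time, the implicit function theorem and the continuity of $z$ give $y=Y(u)$
for some $C^2$ map $Y$. So $z$ is $C^1$. Then $\dot u=\Phi(z)$ is $C^1$, so $u$
and $y=Y(u)$ are $C^2$. By Lemma~\ref{lem:kernel}, $\dot z\in\rkhs^d$.
\end{proof}

We use two textbook facts. The first is that a closed, bounded, convex subset of
a Hilbert space is compact in the weak topology, which is Hausdorff
\citep[Proposition~3.3 and Corollary~3.22]{Brezis}. The second is the following.

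\medskip
\noindent{\bf Cantor's intersection theorem.}
{\it Let $C_1\supset C_2\supset\cdots$ be compact subsets of a Hausdorff space.
An open set $U$ that contains $\bigcap_NC_N$ contains $C_N$ for all large $N$.
In particular, if every $C_N$ is nonempty, so is their intersection.}
\medskip

\noindent
Indeed, $U$ and the complements of the $C_N$ cover $C_1$, so finitely many of
them do. For the last assertion take $U=\emptyset$.

\begin{proof}[Proof of Theorem~\ref{thm}]
{\it Step 1: the feasible sets.}
For fixed $t$, the linear map $z\mapsto(z(t),\dot z(t))\in\R^{2d}$ is bounded by
\eqref{eq:eval}, hence weakly continuous on $\X$. So is $z\mapsto R_z(t)$,
because $\Phi$ and $H$ are continuous. For every $c<\infty$, the set
\[
\sS_N(c):=\{z\in\sS_N:J(z)\le c\}
\]
is thus a weakly closed subset of the closed, bounded, convex set
$\{z\in\X:z(0)\in Q,\ J(z)\le c\}$. It is therefore weakly compact.

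Almost surely the sequence $(t_i)$ visits every open subinterval of $[0,T]$ with
rational endpoints, so it is dense. Fix such a sequence. For $z\in\X$ the
residual is continuous in $t$, so it vanishes at every $t_i$ only if it vanishes
identically. With Lemma~\ref{lem:regular}, this gives
\begin{equation}\label{eq:nested}
\sS_1\supset\sS_2\supset\cdots,\qquad\bigcap_N\sS_N=\sS .
\end{equation}

{\it Step 2: existence and convergence of the norms.}
Let $B_N:=\inf_{\sS_N}J\le B$. By Cantor's theorem the nonempty sets
$\sS_N(B_N+1/j)$, $j\ge1$, have a common point, so \eqref{eq:program} has a
solution. By \eqref{eq:nested}, the values $J(\hat z_N)=B_N$ are nondecreasing,
with a limit $b\le B$.

The weakly compact sets $C_N:=\sS_N(b)$ decrease, and $\hat z_N\in C_N$. By
Cantor's theorem they have a common point $z^*$, which lies in $\sS$ by
\eqref{eq:nested}. Hence
\begin{equation}\label{eq:chain}
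B\le J(z^*)\le b\le B .
\end{equation}
This proves both $z^*\in\sS^*$ and (i). It also gives $\bigcap_NC_N=\sS^*$.

{\it Step 3: convergence of the paths.}
For $w\in\sS^*$, the function
\[
\rho_w(z):=|z(0)-w(0)|^2+2B-2\langle\dot z,\dot w\rangle_{\rkhs^d}
\]
is weakly continuous and vanishes at $w$. Expanding the square, as in the usual
Radon--Riesz argument, gives
\[
\|z-w\|_\X^2=\rho_w(z)+J(z)-B\le\rho_w(z)\qquad\text{whenever }J(z)\le B .
\]
For $\varepsilon>0$, the weakly open set
$U:=\bigcup_{w\in\sS^*}\{z:\rho_w(z)<\varepsilon^2\}$ contains
$\sS^*=\bigcap_NC_N$. By Cantor's theorem, $\hat z_N\in C_N\subset U$ for all
large $N$, and then $\hat z_N$ is within $\varepsilon$ of $\sS^*$. This
proves~(ii).

Finally, choose $w_N\in\sS^*$ with $\|\hat z_N-w_N\|_\X\to0$. By
\eqref{eq:eval}, the paths $\hat z_N$ and $w_N$ take values in one bounded set,
and $\hat z_N-w_N$ tends to zero uniformly together with its derivative. Since
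$\Phi$ and $H$ are uniformly continuous on bounded sets,
$R_{\hat z_N}=R_{\hat z_N}-R_{w_N}\to0$ uniformly on $[0,T]$. This proves~(iii).
\end{proof}

\end{document}
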